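# A Sharp Threshold for the Solvability of Gaussian Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear complementarity problem with matrix $\mu\,\mathrm{Id}+G$, where $\mu\ge0$ and $G$ is an $n\times n$ Gaussian matrix whose off-diagonal entries have variance $1/n$ and correlation $\tau\in(-1,1]$ across the diagonal. Solvability has a sharp threshold at $\mu=(1+\tau)/\sqrt2$. Above it, with high probability, the problem is solvable for all right-hand sides, and for a Gaussian right-hand side the solution is unique and is found with $O(n^2)$ expected pivots. Below it, the problem with a Gaussian right-hand side is unsolvable with high probability. For $\tau=0$ we also prove uniqueness above the threshold for each fixed right-hand side, and unsolvability below it for each fixed nonzero right-hand side with nonpositive sum.

**Keywords:** linear complementarity problem, indefinite quadratic programming, random matrix, Q-matrix, branch and bound

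## 1. Introduction

Given a real $(n\times n)$-matrix $M$ and $p\in\mathbb R^n$, the linear complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad w=Mx+p\ge0,\qquad x\cdot w=0. \tag{LCP}$$

Horst and Thoai [9] treated (LCP) as a general quadratic program and tested their branch and bound method on random instances. Some instances had solutions and others had none, and the latter gave the three largest iteration counts in their table. This suggests asking which random problems are solvable, and where the difficult ones lie.

We answer these questions for the model

$$M=\mu\,\mathrm{Id}+G,\qquad G=\frac{a_1X+a_2X^T}{\sqrt n},\qquad a_1^2+a_2^2=1,\quad 2a_1a_2=\tau,$$

where $X$ has independent standard normal entries, $\mu\ge0$ and $-1<\tau\le1$. For $\tau=0$ the entries of $G$ are independent. For $\tau=1$ the matrix is symmetric, and (LCP) is the Karush–Kuhn–Tucker system of a quadratic program over the nonnegative orthant. Put

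$$\mu_c=\frac{1+\tau}{\sqrt2},\qquad e=(1,\dots,1).$$

Each of the following statements holds with probability tending to one as $n\to\infty$.

1. If $\mu>\mu_c$, then $M$ is a *Q-matrix*, that is, (LCP) is solvable for all $p$. For an independent standard Gaussian $p$, the solution is unique and is found by a method that makes at most $n(n+1)/2$ pivots on average.
2. If $0\le\mu<\mu_c$, then (LCP) with an independent standard Gaussian $p$ has no solution.
3. Let $\tau=0$ and let $p$ be fixed. If $\mu>\mu_c$, there is exactly one solution. If $0\le\mu<\mu_c$, $p\ne0$ and $e\cdot p\le0$, there is none.
4. If $\tau=0$ and $0<\mu<\mu_c$, a proof of unsolvability by branching on complementary pairs and testing linear feasibility needs exponentially many nodes.

The classical existence theorems for positive definite and strictly copositive matrices (cf. [7]) do not reach this threshold when $\tau<1$. Positive definiteness sets in at $\mu=\sqrt{2(1+\tau)}$. Strict copositivity sets in at $\mu=\sqrt{1+\tau}$, by Montanari and Richard [11], so the Q-property in statement 1 was known for $\tau=1$. For independent entries these two values are $\sqrt2$ and $1$, whereas $\mu_c=1/\sqrt2$.

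The value $\mu_c$ was predicted in statistical physics. For $p=-e$, the solutions of (LCP) are the uninvadable equilibria of the Lotka–Volterra system $\dot x_i=x_i(1-(Mx)_i)$. Nonrigorous calculations of Bunin [4], following Opper and Diederich [13], place the end of the phase with a unique equilibrium at $\mu_c$. The rigorous uniqueness results known to us assume positive definiteness [1, 5, 6]. Statement 1 gives existence in the whole predicted range, and statement 3 gives uniqueness and sharpness for $\tau=0$. We make no claim about dynamical stability.

Our proofs use several known tools. Invariance under changes of sign underlies the average-case analyses of Todd [17] and Megiddo [10], and our pivot count is essentially Todd's. What is new there is that the method succeeds. The typical number of complementary (Pareto) eigenvalues was studied by Seeger and Vicente-Pérez [16]. The Kac–Rice formula was applied to Lotka–Volterra equilibria, together with the replica method, by Ros et al. [15].

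Section 2 establishes the threshold. Fixed right-hand sides are treated in Section 3, and algorithms in Section 4.

## 2. The threshold

### Preliminaries

We write $|\cdot|$ for the Euclidean norm and $u=u^+-u^-$ for the decomposition into positive and negative parts. For $I\subseteq[n]=\{1,\dots,n\}$, the complement is $\bar I$ and the principal submatrix is $M_I$, with $\det M_\emptyset=1$. Positive constants $c,C$ may change from line to line. They depend only on $\mu$, $\tau$ and any auxiliary parameters that have been fixed.

Let $G^{(k)}$ be the matrix $G$ of our model in dimension $k$. Let $\mathcal O_\tau\subset\mathbb C$ be the filled ellipse centred at $0$ with real semi-axis $1+\tau$ and imaginary semi-axis $1-\tau$. We use three known facts.

**(F1)** The empirical eigenvalue distribution of $G^{(k)}$ converges weakly in probability to the uniform law on $\mathcal O_\tau$ if $|\tau|<1$ [12], and to the semicircle law on $[-2,2]$ if $\tau=1$.

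**(F2)** For each $\eta>0$ there is $c>0$ such that, with probability tending to one, the least singular value satisfies $s_{\min}(G^{(k)}-z\,\mathrm{Id})\ge c$ for all $z$ at distance at least $\eta$ from $\mathcal O_\tau$ [14]. For $\tau=1$ this is the classical convergence of the extreme eigenvalues.

**(F3)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates by more than $t$ from its mean, or from its median, with probability at most $2e^{-t^2/(2L^2)}$.

**Lemma 2.1** *Let $\eta>0$, $I\neq\emptyset$ and $(1+\tau)\sqrt{|I|/n}\le\mu-\eta$. With probability at least $1-Ce^{-cn}$ we have $s_{\min}(M_I+t\,\mathrm{Id})\ge c$ for all $t\ge0$. In that event $M_I$ has no real eigenvalue $\le0$, and $\det M_I>0$.*

**Proof:** Put $k=|I|$. The function $H=\inf_{t\ge0}s_{\min}(M_I+t\,\mathrm{Id})$ of $X$ is $\sqrt{2/n}$-Lipschitz. By (F3) it suffices to bound its median below by a positive constant for large $n$.

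If $k/n\le(\mu/12)^2$, then $\mathbb E\|G_I\|\le3\sqrt{k/n}\le\mu/4$, so the median is at least $\mu/2$. Otherwise $k\ge cn$, and (F2) applies because $G_I$ has the law of $\sqrt{k/n}\,G^{(k)}$. □

### Changes of sign

In the rest of this section $p$ is standard Gaussian and independent of $M$. For $I\subseteq[n]$ define $z^I\in\mathbb R^n$ by

$$z^I_I=-M_I^{-1}p_I,\qquad z^I_{\bar I}=M_{\bar II}\,z^I_I+p_{\bar I}.$$

Almost surely all these vectors exist and have no zero entry. The solutions of (LCP) then correspond to the sets $I$ with $z^I>0$.

Let $D$ be a diagonal matrix with diagonal entries $\pm1$. The map $(M,p)\mapsto(DMD,Dp)$ preserves the law of the data and the eigenvalues of every $M_I$. It replaces $z^I$ by $Dz^I$. Hence $\mathbb P(z^I>0)=2^{-n}$, and the number $Z$ of solutions satisfies the known identity

$$\mathbb EZ=1. \tag{1}$$

This holds for every $\mu$, so the threshold is invisible in the mean number of solutions.

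### Above the threshold

**Theorem 2.1** *Let $\mu>\mu_c$. With probability at least $1-Ce^{-cn}$, the matrix $M$ is a Q-matrix and (LCP) with standard Gaussian $p$ has exactly one solution.*

**Proof:** Let $\mathcal B$ be the event that, for some $t\ge0$, the problem with data $(M+t\,\mathrm{Id},0)$ has a solution $x\ne0$. If $I$ is the support of such an $x$, then

$$M_Ix_I=-tx_I,\qquad x_I>0,\qquad M_{\bar II}x_I\ge0. \tag{2}$$

Almost surely the eigenvalues of $M_I$ are simple. Since $M_{\bar II}$ is independent of $M_I$, it almost surely maps each real eigenvector to a vector without zero entries. Therefore, for each real eigenvalue $-t$ of $M_I$, at most two of the $2^n$ choices of $D$ make (2) solvable for $DMD$. Let $N_I$ be the number of real eigenvalues $\le0$ of $M_I$. Averaging over $D$ gives

$$\mathbb P(\mathcal B)\le2\cdot2^{-n}\sum_I\mathbb EN_I. \tag{3}$$

Choose $\eta>0$ with $(1+\tau)\sqrt{1/2+\eta}\le\mu-\eta$. Only a fraction $e^{-cn}$ of all sets have $|I|>(1/2+\eta)n$, and Lemma 2.1 applies to the others. As $N_I\le n$, we obtain $\mathbb P(\mathcal B)\le Ce^{-cn}$.

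Suppose that $\mathcal B$ does not occur. The positively homogeneous maps

$$F_s(u)=\big((1-s)M+s\,\mathrm{Id}\big)u^+-u^-,\qquad 0\le s\le1,$$

then vanish only at $u=0$, and $F_1$ is the identity. Thus $F_0$ is proper and has Brouwer degree one, so it is onto. If $F_0(u)=-p$, then $x=u^+$ solves (LCP). Hence $M$ is a Q-matrix.

Finally, (1) gives $\mathbb P(Z\ge2)\le\mathbb E(Z-1)^+=\mathbb P(Z=0)\le\mathbb P(\mathcal B)$. □

**Remark 2.1** The Q-property does not depend on normality. Let the entries of $\sqrt n\,G$ be independent, with a fixed common symmetric density of variance one, for example a uniform density. If $\mu>1/\sqrt2$, then $M$ is again a Q-matrix with probability tending to one.

Indeed, (3) remains valid. Fix $1/\sqrt2<\rho_0<\rho<\mu$ and let $n/4\le k=|I|\le\rho_0^2n$. Jensen's formula for $\det(\mathrm{Id}-zG_I)$ on the circle $|z|=1/\rho$, and the orthogonality of distinct principal minors, give

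$$\mathbb E(\mu/\rho)^{2N_I}\le\sum_{j=0}^k\binom kj\frac{j!}{(n\rho^2)^j}\le\frac1{1-\rho_0^2/\rho^2}.$$

The spectral radius of $\sqrt{n/k}\,G_I$ tends to one in probability [3]. Hence $N_I\to0$ in probability and, by the last bound, in mean. So the right side of (3) tends to zero.

### Below the threshold

Here the idea is that almost all of the expectation (1) comes from rare matrices whose entries have an abnormally large sum.

**Theorem 2.2** *Let $0\le\mu<\mu_c$. The probability that (LCP) with standard Gaussian $p$ has a solution tends to zero.*

**Proof:** Put $T=e\cdot Ge/n$ and $\varepsilon=(\mu_c-\mu)/(2\pi)$. The variable $T$ is centred with variance $(1+\tau)/n$, so $\mathbb P(T>\varepsilon)\to0$. Let $\sigma=\sigma^I$ be the vector of signs of $z^I$. Changing signs gives

$$\mathbb P(Z\ge1,\ T\le\varepsilon)\le\sum_I\mathbb P(z^I>0,\ T\le\varepsilon)=2^{-n}\sum_I\mathbb P(\sigma\cdot G\sigma\le\varepsilon n).$$

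It therefore suffices to prove, for every sequence of sets with $k=|I|\sim n/2$, that

$$\frac{\sigma\cdot G\sigma}{n}\to\frac{\mu_c-\mu}{\pi}. \tag{4}$$

All limits of random quantities in this proof are in probability. Write $x=z^I_I$, $y=x/|x|$ and $a=\|y\|_1$.

*The length of $x$.* Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $G_I$. Schur's inequality gives

$$\|M_I^{-1}\|_F^2\ge\sum_i|\lambda_i+\mu|^{-2}.$$

By (F1), the limiting law of the $\lambda_i$ has positive density near $-\mu$, on the plane or, for $\tau=1$, on the line. The function $|z+\mu|^{-2}$ is not integrable there. Truncating it shows that $\|M_I^{-1}\|_F^2/n\to\infty$. If $s_i$ are the singular values of $M_I$, then

$$\mathbb E\big[e^{-|x|^2/n}\mid M_I\big]=\prod_i\Big(1+\frac2{ns_i^2}\Big)^{-1/2}\le\Big(1+\frac2n\|M_I^{-1}\|_F^2\Big)^{-1/2}.$$

Hence $|x|^2/n\to\infty$, and consequently

$$y\cdot G_Iy=-\mu-\frac{p_I\cdot y}{|x|}\to-\mu .$$

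*The block $I\times I$.* The law of $(G_I,p_I)$ is invariant under orthogonal changes of basis. So $y$ is uniform on the sphere, and $a^2/n\to1/\pi$. Write $\sigma_I=ay+v$, where $v\perp y$ and $|v|^2\le k$.

Given $x$, the law of $G_I$ is invariant under the orthogonal maps fixing $x$. We may therefore replace $v$ by a uniformly random vector of the same length in $y^\perp$. With respect to this vector, the difference $\sigma_I\cdot G_I\sigma_I-a^2\,y\cdot G_Iy$ has mean

$$\frac{|v|^2}{k-1}\,(\operatorname{tr}G_I-y\cdot G_Iy)$$

and variance $O(k\|G_I\|^2)$. Both $\operatorname{tr}G_I$ and $\|G_I\|$ are bounded in probability. This block thus contributes $-\mu/\pi$ to the limit in (4).

*The mixed blocks.* Their contribution to $\sigma\cdot G\sigma$ is $\sum_{j\notin I}\operatorname{sign}(W_j)V_j$, where

$$W_j=G_{jI}x+p_j,\qquad V_j=\sum_{i\in I}(G_{ji}+G_{ij})\sigma_i .$$

Given $x$, the pairs $(W_j,V_j)$ are independent centred Gaussian vectors with

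$$\operatorname{Var}W_j=1+|x|^2/n,\qquad\operatorname{Var}V_j\le4,\qquad\operatorname{Cov}(W_j,V_j)=(1+\tau)a|x|/n.$$

Each summand has conditional mean

$$\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(W_j,V_j)}{\sqrt{\operatorname{Var}W_j}}\to\frac{\sqrt2\,(1+\tau)}{\pi}.$$

There are $n-k\sim n/2$ summands, so these blocks contribute $\mu_c/\pi$.

*The block $\bar I\times\bar I$.* The matrix $G_{\bar I}$ is independent of $\sigma$. Hence $\sigma_{\bar I}\cdot G_{\bar I}\sigma_{\bar I}$ is centred with variance $O(n)$ and contributes zero. This proves (4). □

## 3. Fixed right-hand sides

A fixed $p$ destroys the invariance under changes of sign. We replace it by an estimate that is uniform in $p$. Throughout this section $\tau=0$, so that we may take $M=\mu\,\mathrm{Id}+X/\sqrt n$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_n$ is the standard normal density on $\mathbb R^n$.

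### Estimating the number of solutions

For a support size $k\in[n]$ put

$$r=\max\{\mu\sqrt n,\sqrt k\},\qquad\theta=\mu\sqrt n/r\in[0,1],\qquad K=4\mu+4 .$$

For $\beta,u\in\mathbb R^n$ let $I(u)=\{i:u_i>0\}$, and define

$$\rho(u)=\prod_{i=1}^n\varphi(u_i)\exp\big(\theta\beta_iu_i^+-\beta_iu_i^--\beta_i^2/2\big),$$

$$U=\big\{u:\ |I(u)|=k,\ \ r\le|u^+|\le r+1/n,\ \ |\beta_{I(u)}|\le K\sqrt n\big\}.$$

If $\theta=1$, then $\rho(u)=\varphi_n(u-\beta)$. With each $u\in U$ we associate

$$y=u^+/|u^+|,\qquad h=\beta+u^--\mu\sqrt n\,y. \tag{5}$$

**Lemma 3.1** *Let $\mathcal E_I$ be events determined by $X$, and let $P_I$ be the probability that $\mathcal E_I$ occurs and (LCP) has a solution with support $I$. Put*

$$\Pi(u)=\mathbb P(\mathcal E_{I(u)}\mid Xy=h),\qquad J_k(\beta)=\int_U\Pi(u)^{1/2}\rho(u)\,du .$$

*Then, for every $p$ and every $k\in[n]$,*

$$\sum_{|I|=k}P_I\le Ce^{-n}+Cn^4\sup_{s>0}J_k(-p/s).$$

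**Proof:** If $p_I=0$, then $P_I=0$, since $M_I$ is almost surely nonsingular. Let $p_I\ne0$. Write a candidate solution as $x=s\sqrt n\,y$ and $w=s\zeta$. Here $s>0$, the unit vector $y\ge0$ has support $I$, and $\zeta\ge0$ vanishes on $I$. With $\beta=-p/s$, the equation $w=Mx+p$ becomes

$$Xy=h:=\beta+\zeta-\mu\sqrt n\,y.$$

The Kac–Rice formula [2, Chapter 6] states that the intensity of the solutions of $M_Ix_I=-p_I$ is the density of $M_Ix_I$ at $-p_I$, multiplied by the conditional mean of $|\det M_I|$. Additional weights are placed inside that conditional mean. The rows outside $I$ are independent of $M_I$. Passing to polar coordinates, we obtain

$$P_I=n^{k/2}\int_0^\infty\frac{ds}s\iint\varphi_n(h)\;\mathbb E\big[|\det M_I|\,1_{\mathcal E_I}\mid Xy=h\big]\,dy\,d\zeta, \tag{6}$$

where $dy$ is surface measure (counting measure if $k=1$).

Let $d^2=\mathbb E(\det M_I)^2$. In an orthonormal basis beginning with $y$, the determinant is the scalar product of the first column with an independent vector $f$ of cofactors. The first column has covariance $\mathrm{Id}/n$, so $d^2\ge\mathbb E|f|^2/n$. The conditioning in (6) sets this column equal to $\beta_I/\sqrt n$ and leaves the law of $f$ unchanged. By the Cauchy–Schwarz inequality, the conditional mean in (6) is at most

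$$|\beta_I|\,d\;\mathbb P(\mathcal E_I\mid Xy=h)^{1/2}.$$

Expanding $\det M_I$ in the mutually orthogonal principal minors of $X_I$ gives

$$n^kd^2=k!\sum_{i=0}^k\frac{(\mu^2n)^i}{i!}.$$

This is at most $(k+1)(\mu^2n)^k$ if $k\le\mu^2n$, and it is always at most $k!\,e^{\mu^2n}$. By Stirling's bound,

$$n^{k/2}d\,e^{-\mu^2n/2}\le2\sqrt n\,r^ke^{-r^2/2}.$$

Substitution in (6) yields

$$P_I\le2\sqrt n\int_0^\infty\frac{ds}s\,|\beta_I|\iint r^k\rho(ry-\zeta)\;\mathbb P(\mathcal E_I\mid Xy=h)^{1/2}\,dy\,d\zeta. \tag{7}$$

First consider the part of (7) where $t=|\beta_I|>K\sqrt n$. There $\theta r\,\beta\cdot y-t^2/2\le-t^2/4$. The integral over $\zeta$ is at most one. The density of the length of a standard Gaussian vector is bounded by an absolute constant, so $\int r^k\varphi_k(ry)\,dy\le Cr$. Since $|\beta_I|\,ds/s=|dt|$, this part is at most $Cn\int_{4\sqrt n}^\infty e^{-t^2/4}dt$. Its sum over all $I$ is at most $Ce^{-n}$.

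In the remaining part, $\rho(Ry-\zeta)\ge c\,\rho(ry-\zeta)$ for $r\le R\le r+1/n$. Hence

$$r^k\rho(ry-\zeta)\le Cn^{3/2}\int_r^{r+1/n}R^{k-1}\rho(Ry-\zeta)\,dR .$$

Here we also have

$$|\beta_I|\le\sum_{i=1}^n|\beta_i|\,1_{\{|\beta_i|\le K\sqrt n\}}.$$

The right side does not depend on $I$, and its integral against $ds/s$ is at most $Kn^{3/2}$. Setting $u=Ry-\zeta$ and summing over $I$ completes the proof. □

The $i$th factor of $\rho$ has mass $\Phi(-\beta_i)$ on the negative half-line and mass $A_\theta(\beta_i)$ on the positive half-line, where

$$A_\theta(b)=e^{-(1-\theta^2)b^2/2}\,\Phi(\theta b).$$

We also put $\chi(b)=\int_0^{|b|}(\varphi(0)-\varphi(t))\,dt$. This function is even, convex and positive for $b\neq0$.

**Lemma 3.2** *For all real $b$,*

$$\Phi(-b)+\frac{A_\theta(b)}\theta\le\frac{1+1/\theta}2\qquad(0<\theta\le1), \tag{8}$$

$$\log\big(\Phi(-b)+A_\theta(b)\big)\le-(1-\theta)\big(\varphi(0)b+\chi(b)\big)\qquad(0\le\theta\le1). \tag{9}$$

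**Proof:** We have $A_\theta'(b)=\theta\varphi(b)-(1-\theta^2)bA_\theta(b)$. So the left side of (8) has derivative $-(1-\theta^2)bA_\theta(b)/\theta$ and is largest at $b=0$.

For (9), let $m(b)=\Phi(-b)+A_\theta(b)$. Then $m(0)=1$ and

$$m'(b)=-(1-\theta)\big(\varphi(b)+(1+\theta)bA_\theta(b)\big).$$

For $b\le0$ it follows that $\log m(b)\le m(b)-1\le(1-\theta)\int_0^{|b|}\varphi$, which is (9).

For $b\ge0$ we have $m(b)\le1$. With $\xi$ standard normal,

$$\varphi(b)+bA_\theta(b)=\mathbb E(\xi-b)^++b\,m(b)\ge m(b)\,\mathbb E(\xi+b)^+\ge m(b)\big(\varphi(0)+b/2\big).$$

Integration gives $\log m(b)\le-(1-\theta)(\varphi(0)b+b^2/4)$. Finally $\chi(b)\le b^2/4$, because $|\varphi'|\le1/2$. □

### Uniqueness

**Theorem 3.1** *Let $\tau=0$ and $\mu>1/\sqrt2$. For every fixed $p\in\mathbb R^n$, (LCP) has exactly one solution with probability at least $1-Ce^{-cn}$. The constants do not depend on $p$.*

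**Proof:** Suppose first that $p$ has no zero entry. Almost surely every solution then satisfies $x+w>0$, and its local degree for the map $F_0$ is the sign of $\det M_I$, where $I$ is its support. Outside the event $\mathcal B$ in the proof of Theorem 2.1, these signs sum to one. It therefore suffices to exclude solutions with $\det M_I<0$.

We apply Lemma 3.1 with $\mathcal E_I=\{\det M_I<0\}$ and show that $J_k(\beta)\le Ce^{-cn}$ for all $k$ and $\beta$. Put $\alpha=k/n$ and $\delta=\mu^2-1/2$. Let $\varepsilon>0$ be small in terms of $\mu$.

*Case 1: $\alpha\ge\mu^2-\delta/4$.* Put $\gamma=e^\varepsilon$ and $\ell=\log(\gamma/\theta)$. Rescaling the positive half-line by $\gamma$ and applying (8) with $\theta/\gamma$ in place of $\theta$ gives

$$\int_{\mathbb R^n}(\gamma^2/\theta)^{|I(u)|}\,e^{-(\gamma^2-1)|u^+|^2/2}\rho(u)\,du\le\Big(\frac{1+e^\ell}2\Big)^n\le e^{n(\ell/2+\ell^2/8)} .$$

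Since $(\gamma^2-1)/2\le\varepsilon+2\varepsilon^2$, it follows that $\int_U\rho\le Ce^{n\Psi}$, where

$$\Psi=-(\alpha-\tfrac12)\ell+\frac{\ell^2}8+\varepsilon\Big(\frac{r^2}n-\alpha\Big)+2\varepsilon^2\frac{r^2}n .$$

Here $\alpha-\frac12\ge3\delta/4$ and $r^2/n-\alpha\le\delta/4$. Moreover $-\log\theta\le\frac12\log(2\alpha)\le\alpha-\frac12$, so that $\varepsilon\le\ell\le2(\alpha-\frac12)$. Therefore

$$\Psi\le-\tfrac9{16}\delta\varepsilon+\tfrac14\delta\varepsilon+2\varepsilon^2\max\{1,\mu^2\}\le-c .$$

*Case 2: $\alpha<\mu^2-\delta/4$.* Now $\rho(u)=\varphi_n(u-\beta)$. With $\lambda=1-\varepsilon$, the substitution $u\mapsto\lambda u^+-u^-$ in $\int\rho=1$ gives

$$\int_{\mathbb R^n}\lambda^{|I(u)|}\exp\Big(\frac{1-\lambda^2}2|u^+|^2-\varepsilon\,\beta\cdot u^+\Big)\rho(u)\,du=1 .$$

On the part of $U$ where $\beta\cdot u^+\le\delta n/8$, the factor multiplying $\rho$ is at least $\exp(n(\varepsilon\delta/8-C\varepsilon^2))$. This part thus contributes at most $e^{-cn}$ to $J_k(\beta)$.

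On the rest of $U$ we have $a:=\beta\cdot y/\sqrt n\ge\delta/(8\mu+8)$. Condition on $Xy=h$ and use an orthonormal basis beginning with $y$. Then

$$M_I=\begin{pmatrix}a&g^T\\ v&M'\end{pmatrix},\qquad\det M_I=\det M'\,\big(a-g\cdot(M')^{-1}v\big).$$

The vector $v$ is fixed, with $|v|\le K$. The vector $g$ is $N(0,\mathrm{Id}/n)$. The matrix $M'$ is independent of $g$ and has the law of a principal submatrix of $M$ of order $k-1$. (If $k=1$, simply $\det M_I=a>0$.)

By Lemma 2.1, $\det M'>0$ and $\|(M')^{-1}\|\le C$, except with probability $Ce^{-cn}$. In that event $g\cdot(M')^{-1}v$ is centred Gaussian with variance at most $C/n$. Hence $\Pi(u)\le Ce^{-cn}$, which completes Case 2.

Now let $p$ be arbitrary. Existence holds outside $\mathcal B$. Almost surely each nonzero solution satisfies $x+w>0$ and has nonsingular $M_I$, so it persists when $p$ is replaced by $p+te$ with small $t>0$. The zero solution, if present, also persists. Since $p+te$ has no zero entry for small $t>0$, Fatou's lemma transfers the bound for nonuniqueness to $p$. □

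**Remark 3.1** For $p=-e$, the conclusion extends simultaneously to all matrices $M+\nu ee^T$ with $\nu\ge0$, which describe a mean competition between species. A solution $x$ for this matrix is a solution for the data $(M,(\nu\,e\cdot x-1)e)$. Theorem 3.1 for $p=e,0,-e$ shows that the only one is $x^*/(1+\nu\,e\cdot x^*)$, where $x^*$ is the solution for $(M,-e)$.

### Unsolvability

Some condition on $p$ is necessary here, since $x=0$ is a solution whenever $p\ge0$.

**Theorem 3.2** *Let $\tau=0$ and $0\le\mu<1/\sqrt2$. For every fixed $p\ne0$ with $e\cdot p\le0$, the probability that (LCP) has a solution is at most $Ce^{-cn}$. The constants do not depend on $p$.*

**Proof:** The vector $x=0$ is not a solution. Let $\eta\in(0,1/2]$ be the constant chosen in Case 1 below, and let $T=e\cdot Ge/n$. Then $\mathbb P(T>\eta/32)\le e^{-cn}$. We apply Lemma 3.1 with $\mathcal E_I=\{T\le\eta/32\}$. It remains to show that $J_k(\beta)\le Ce^{-cn}$ whenever $e\cdot\beta\ge0$.

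*Case 1: $\theta\ge1-\eta$.* The substitution $v=\theta u^+-u^-$ gives

$$\int_U\rho\le(1-\eta)^{-n}\,\mathbb P\big(|v^+|\le\mu\sqrt n+1\big),\qquad v\sim N(\beta,\mathrm{Id}).$$

The function $b\mapsto\mathbb E((\xi+b)^+)^2$ is convex and increasing, so $\mathbb E|v^+|^2\ge n/2$. By (F3), $\mathbb E|v^+|\ge\sqrt{n/2-1}$, and the probability above is at most $Ce^{-c_1n}$ with $c_1>0$ depending only on $\mu$. We choose $\eta$ so that $-\log(1-\eta)\le c_1/2$.

In the other two cases $\kappa>0$ is a constant that is small in terms of $\eta$.

*Case 2: $\theta<1-\eta$ and $\|\beta\|_1\ge\kappa^2n$.* By (9) and the convexity of $\chi$,

$$\int_{\mathbb R^n}\rho\le e^{-\eta\chi(\kappa^2)n}.$$

*Case 3: $\theta<1-\eta$ and $\|\beta\|_1<\kappa^2n$.* By (9), $\int\rho\le1$. So $\rho$ is dominated by its normalization, under which the coordinates of $u$ are independent.

Let $S=\{i:|\beta_i|\le\kappa\}$. At most $\kappa n$ indices lie outside $S$. For $i\in S$, the variables $u_i^+$ and $u_i^-$ have uniformly bounded exponential moments, and their means are within $C\kappa$ of $\varphi(0)$. Outside a set of measure $Ce^{-cn}$, both $\sum_{i\in S}u_i^+$ and $\sum_{i\in S}u_i^-$ are therefore within $C_0\kappa n$ of $\varphi(0)n$, with an absolute constant $C_0$.

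Let $u\in U$ lie outside this exceptional set. The indices outside $S$ contribute at most $\sqrt{\kappa n}\,|u^+|\le2\sqrt\kappa\,n$ to $\|u^+\|_1$. Since $\varphi(0)>1/4$, for small $\kappa$ and large $n$ we obtain from (5) that

$$e\cdot h\ge\|u^-\|_1-\theta\|u^+\|_1\ge\eta n/4,\qquad e\cdot y\ge\sqrt n/4 .$$

Given $Xy=h$, the variable $T$ is Gaussian with variance at most $1/n$ and mean

$$n^{-3/2}(e\cdot h)(e\cdot y)\ge\eta/16 .$$

Hence $\Pi(u)\le e^{-cn}$, and the proof is complete. □

## 4. Algorithms

### Pivoting above the threshold

We return to general $\tau$. The following procedure is a restricted form of the variable dimension method of Van der Heyden [18] (cf. also [17]). In stage $m$, the variables $x_{m+1},\dots,x_n$ are zero.

> **Initialization:** Set $I\leftarrow\emptyset$ and $x\leftarrow0$.
>
> **for** $m=1,\dots,n$ **do**
>
> > **while** $w_m<0$ **do**
> >
> > > If $\det M_I\le0$ or $\det M_{I\cup\{m\}}\le0$, stop with failure.
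> > >
> > > Increase $x_m$, keeping $w_I=0$ and $x_j=0$ for $j\notin I\cup\{m\}$, until $w_m$ or a component of $x_I$ or $w_{[m-1]\setminus I}$ reaches zero.
> > >
> > > (*Pivot*) Remove the index of that component from $I$ if it belongs to $I$, and add it otherwise.
> >
> > **end while**
>
> **end for**

**Theorem 4.1** *Let $p$ be standard Gaussian and independent of $M$. The expected number of pivots is at most $n(n+1)/2$. If $\mu>\mu_c$, the procedure returns the unique solution of (LCP) with probability at least $1-Ce^{-cn}$.*

**Proof:** Almost surely no ties occur. For $I\subseteq[m-1]$, let $z(t)\in\mathbb R^{m-1}$ consist of $x_I$ and $w_{[m-1]\setminus I}$, as affine functions of $t=x_m$.

The slope of $w_m$ is $\det M_{I\cup\{m\}}/\det M_I$. It is positive unless the procedure has failed, so each step has finite length. Suppose that a pivot on $i<m$ changes $I$ to $I'$. By Schur's determinant formula, the new $i$th component of $z(t)$ is the old one multiplied by $-\det M_I/\det M_{I'}$. It thus increases with $t$ if $\det M_{I'}>0$. Consequently, unless it fails, stage $m$ visits each $I$ at most once and ends with a solution of the leading subproblem of order $m$.

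Let $\mathcal V_I$ be the event that $z(t)>0$ for some $t>0$. It occurs for every $I\subseteq[m-1]$ that is reached in stage $m$. This includes a set at which failure is declared, because $z(t)>0$ on one side of the current value of $t$.

A ray meets at most $m$ open orthants of $\mathbb R^{m-1}$. Changing signs in the first $m-1$ coordinates therefore shows that

$$\mathbb P(\mathcal V_I\cap\mathcal A)\le m\,2^{-(m-1)}\,\mathbb P(\mathcal A)$$

for every event $\mathcal A$ determined by the principal minors of $M$.

Taking the sure event, we see that stage $m$ makes at most $m$ pivots on average. Next take $\mathcal A=\{\min(\det M_I,\det M_{I\cup\{m\}})\le0\}$ and sum over $I$ and $m$. For $\mu>\mu_c$, Lemma 2.1, used as after (3), bounds the probability of failure by $Ce^{-cn}$. Uniqueness follows from Theorem 2.1. □

**Corollary** *Let $\tau=1$ and $\mu>\sqrt2$, and let $p$ be standard Gaussian and independent of $M$. With probability at least $1-Ce^{-cn}$, the procedure finds the global minimizer of $\frac12x\cdot Mx+p\cdot x$ over $x\ge0$.*

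**Proof:** Outside $\mathcal B$, the minimum of $x\cdot Mx$ over nonnegative unit vectors is positive, since otherwise a minimizer would satisfy (2). The program therefore has a global minimizer, which solves (LCP). Now apply Theorem 4.1. □

For $\sqrt2<\mu<2$ these programs are indefinite with high probability. By (F1), a positive fraction of the eigenvalues of $M$ are then negative.

### Branching below the threshold

A *complementarity tree* is a binary tree in which each inner node is split into $x_i=0$ and $w_i=0$ for some index $i$. A leaf is closed if the equations on its path are inconsistent with $x\ge0$ and $w=Mx+p\ge0$. A tree whose leaves are all closed proves that (LCP) is unsolvable.

**Theorem 4.2** *Let $\tau=0$ and $\mu>0$. There is $\delta>0$ such that, with probability at least $1-Ce^{-cn}$, for all $p$ every complementarity tree with only closed leaves has at least $2^{\delta n}$ leaves.*

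**Proof:** It suffices to show that no node of depth at most $\delta n$ can be closed. Such a node imposes $x_A=0$ and $w_B=0$, where $|A|+|B|\le\delta n$. If it is closed, Farkas' lemma gives

$$V_{AB}:=\min_y\max_x\ y\cdot Mx\le0 .$$

Here $y$ ranges over the unit vectors with $y_{\bar B}\ge0$, and $x$ over the nonnegative unit vectors with $x_A=0$.

Let $g,h$ be independent $N(0,\mathrm{Id}/n)$ vectors. Gordon's comparison inequality [8] states in this setting that

$$\mathbb EV_{AB}\ge\mathbb E\min_y\max_x\,\big(\mu\,y\cdot x+g\cdot x+h\cdot y\big).$$

Put $L=[n]\setminus(A\cup B)$ and choose $x=g_L^+/|g_L^+|$; the event $g_L^+=0$ is negligible. The expression on the right is then at least

$$|g_L^+|-|(\mu x+h)_L^-|-|h_{\bar L}| .$$

For independent standard normal $\xi,\xi'$, define $q\ge0$ by $q^2=\mathbb E\big((\sqrt2\mu\,\xi^++\xi')^-\big)^2$. Since $\mu>0$, we have $q<1/\sqrt2$. The law of large numbers gives, uniformly in $A$ and $B$,

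$$\mathbb EV_{AB}\ge\sqrt{1-\delta}\,\big(1/\sqrt2-q\big)-\sqrt\delta-o(1).$$

For small $\delta$ and large $n$ this is at least $\kappa=(1/\sqrt2-q)/2$. By (F3), $\mathbb P(V_{AB}\le0)\le2e^{-\kappa^2n/2}$. There are at most $(6/\delta)^{\delta n}$ pairs $(A,B)$, so a union bound completes the proof once $\delta$ is small enough. □

**Remark 4.1**

(a) For $0<\mu<1/\sqrt2$, Theorems 2.2 and 3.2 supply unsolvable instances to which Theorem 4.2 applies. That theorem concerns branching on complementary pairs. It gives no bound for the simplicial subdivisions of [9].

(b) We have not treated the critical value $\mu=\mu_c$. Theorems 3.1 and 3.2 for $\tau\ne0$, and unsolvability for non-Gaussian entries, also remain open.
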